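\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{restated}{Theorem~\ref{thm:main}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\dists}{\mathfrak{D}}
\newcommand{\srev}{\textsc{SRev}}
\newcommand{\bench}{\textsc{ExAnte-BuyManyRev}}

\title{A Short Proof of the Buy-Many Approximation\\
for Many Unit-Demand or Additive Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chawla, Rezvan, Teng, and Tzamos showed that for independent unit-demand or
additive buyers over $m$ items, sequential item pricing with buyer-specific
prices is an $O(\log m)$ approximation to the ex-ante buy-many revenue. Their
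proof uses a second ex-ante relaxation, Lagrangian duality, and a
multi-dimensional online contention resolution scheme.

We prove the same theorem without any of these. Each price is an opportunity
cost plus a markup, both computed in one backward pass over the buyers, and the
analysis consists of two telescoping sums. For any given arrival order, we
obtain deterministic, non-adaptive prices with approximation ratio
$2\lceil\log_2 4m\rceil$.
\end{abstract}

\section{Introduction}

When a buyer's values for different items are correlated, no simple mechanism
is guaranteed a positive fraction of the optimal revenue \cite{BCKW,HN}. The
picture changes if the seller must compete only with \emph{buy-many}
mechanisms, whose menus give the buyer no reason to assemble an allocation from
several purchases. For one buyer and $m$ items, item pricing comes within a
factor $O(\log m)$ of every such mechanism \cite{BCKW,CTT}. Chawla, Rezvan,
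Teng, and Tzamos \cite{CRTT} carried this guarantee over to many unit-demand or
additive buyers. This paper gives a short, self-contained proof of their
theorem.

\subsection*{The ex-ante benchmark}

The benchmark of \cite{CRTT} lets the seller offer each buyer a separate random
buy-many menu, provided that each item is sold at most once in expectation. The
best total revenue of such menus is denoted $\bench$. It relaxes several
notions of a multi-buyer buy-many mechanism at once.

\subsection*{Approximation by item pricings}

In a sequential item pricing, buyers arrive one at a time, and each takes her
preferred set of unsold items at prices that were fixed for her in advance. Let
$\srev_\sigma$ be the best revenue of a deterministic pricing of this kind when
the arrival order is $\sigma$.

\begin{theorem}\label{thm:main}
Consider $n$ independent buyers, each unit-demand or additive over $m$ items,
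with joint value distribution $\dists$. For every arrival order $\sigma$,
\[
  \bench(\dists)\le 2\lceil\log_2 4m\rceil\,\srev_\sigma(\dists).
\]
\end{theorem}

This is Theorem~1.1 of \cite{CRTT}, whose proof gives the larger factor
$4\ln 4m$. As there, a buyer's values may be arbitrarily correlated across
items, and the prices are chosen with knowledge of $\sigma$. The logarithm is
needed already for one unit-demand buyer \cite{BCKW}.

\subsection*{Our techniques}

The original proof first converts the buy-many menus into random item pricings
that obey the same allocation constraints. To do so it dualizes the constraints
into production costs and proves a single-buyer profit bound. It then rounds
the item pricings online, using a convex hull argument to give each buyer
exactly half of her ex-ante allocation.

We never control the allocation probabilities of our pricing. The observation
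that makes this possible is that a single-buyer profit bound holds for
\emph{every} cost vector, so the costs need not be dual variables. We take the
cost of an item to be the revenue that later buyers can be counted on to pay
for it. These costs then do two jobs. Their total $C$, taken before the first
arrival, is a lower bound on our revenue. And since the benchmark sells each
item at most once in expectation, charging it these costs takes away at most
$C$. Section~\ref{sec:single} proves the single-buyer bound, and
Section~\ref{sec:approx} defines the costs and proves the theorem.

\subsection*{Further related work}

Both of our ingredients have precedents. Lemma~\ref{lem:markup} is, up to
constants, the profit bound of \cite[Theorem~3.3]{CRTT}. Its base prices, and
the idea of turning a drop in utility into revenue by scaling them, come from
Briest et al.\ \cite{BCKW} and Chawla, Teng, and Tzamos \cite{CTT}; see also
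\cite{BBM} for geometric price scales. The proof in \cite{CRTT} removes
unprofitable options from the menu, builds base prices that depend on the
costs, and integrates using the envelope theorem. We leave the menu alone, use
base prices that ignore the costs, and sum over powers of two.

The backward recursion is the linear value function approximation that
Rusmevichientong, Sumida, and Topaloglu \cite{RST} use for assortment
optimization. Per-item dynamic programs also appear in prophet-inequality
matching \cite{AHL}. Our contribution is to run this recursion directly on the
profit bound, which replaces both the duality step and the rounding step.

The closest later work that we know is by Chawla, Christou, Dang, Huang, Kehne,
and Rezvan \cite{CCDHKR}. They extend the rounding step to gross substitutes
buyers and, with a further logarithmic loss, to subadditive buyers. They rely
on \cite{CRTT} for the passage from buy-many menus to ex-ante item pricings.
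Ex-ante relaxations themselves go back to Alaei \cite{Alaei} and Yan
\cite{Yan}.

\section{Definitions}\label{sec:prelim}

There is one copy of each item $j\in[m]$. Buyer $i\in[n]$ draws a valuation
$v_i\sim\dist_i$, and $\dists=\dist_1\times\dots\times\dist_n$. A valuation is
\emph{unit-demand} if $v(T)=\max_{j\in T}v_j$ and \emph{additive} if
$v(T)=\sum_{j\in T}v_j$, where $v_j\ge0$ and $v(\emptyset)=0$. For a vector $w$
of prices or costs, write $w(T)=\sum_{j\in T}w_j$. A price of $\infty$
withholds an item, and $0\cdot\infty=0$.

\paragraph{Buy-Many Mechanisms}
A lottery $\lambda$ is a distribution over sets of items. We write $\lambda_j$
for the probability that it contains $j$, and
$v(\lambda)=\E_{T\sim\lambda}[v(T)]$.\footnote{Nothing changes if lotteries for
unit-demand buyers are required to contain at most one item, in which case
$v(\lambda)=\sum_j v_j\lambda_j$.} A pricing $p$ gives every lottery a price in
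$[0,\infty]$, with the empty lottery free, and the buyer selects a lottery
maximizing $v(\lambda)-p(\lambda)$. The pricing is \emph{buy-many} if she
cannot raise her expected utility by adaptively buying a sequence of lotteries
and keeping all the items they yield.

\paragraph{Item Pricings}
Given item prices $\pi$ and a set $S$ of available items, the buyer purchases a
set $B(v,\pi,S)\subseteq S$ maximizing $v(T)-\pi(T)$. Her \emph{demand} is
$A(v,\pi)=B(v,\pi,[m])$. A unit-demand buyer takes at most one item and breaks
ties by a fixed priority order, while an additive buyer decides on each item
separately. (Section~\ref{sec:discussion} treats arbitrary tie-breaking.) In
both cases, a demanded item is bought whenever it is available:
\begin{equation}\label{eq:subst}
  B(v,\pi,S)\supseteq A(v,\pi)\cap S.
\end{equation}

\paragraph{Sequential Item Pricings}
The seller fixes price vectors $\pi_1,\dots,\pi_n$. Buyers arrive in the order
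$\sigma$, and buyer $i$ purchases $B(v_i,\pi_i,S)$, where $S$ is the set still
unsold. The supremum of the expected revenue is $\srev_\sigma(\dists)$. We
assume that it is finite, since otherwise Theorem~\ref{thm:main} is trivial. As
the seller may ignore all buyers but one, item pricings then earn bounded
revenue from each single buyer.

\subsection*{Ex-ante constrained revenue}

Offer each buyer $i$ a random buy-many pricing $p_i$, drawn independently of
$v_i$. Let $R_i$ be her expected payment and $x_{ij}$ the probability that she
receives item $j$. The pricings are \emph{ex-ante feasible} if
$\sum_i x_{ij}\le1$ for every $j$. The benchmark $\bench(\dists)$ is the
supremum of $\sum_iR_i$ over ex-ante feasible pricings.

\section{Pricing a Single Buyer under Costs}\label{sec:single}

In this section there is one buyer, and we omit her index. We price the items
at given costs $c$ plus markups $r$, and count only the markups as gain. Let
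$K=\lceil\log_2 2m\rceil$.

\begin{lemma}\label{lem:markup}
Suppose that a random buy-many pricing has expected revenue $R$ and allocation
probabilities $x=(x_1,\dots,x_m)$. For every $c\in\R_+^m$ there is a
deterministic $r\in[0,\infty]^m$ such that
\[
  K\cdot\E_v\big[r(A(v,c+r))\big]\ \ge\ \frac R2-c\cdot x.
\]
\end{lemma}

The idea is that doubling the markups lowers the buyer's utility by no more
than the markup she was paying. So it is enough to find a large drop in utility
across $K$ doublings.

\begin{proof}
Fix a realization $p$ of the pricing, and define base prices
\[
  q_j=\inf_{\mu:\,\mu_j>0}\frac{p(\mu)}{\mu_j},
\]
where $\mu$ ranges over lotteries. Fix a valuation $v$, and let $\lambda$ be
the lottery it selects under $p$. For $k=0,\dots,K$, let $A_k$ be the demand at
prices $c+2^{-k}q$, and let
\[
  u_k=\max_{T\subseteq[m]}\big(v(T)-c(T)-2^{-k}q(T)\big)
\]
be the resulting utility.

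Under $p$, the buyer can obtain any set $T$, possibly with extra items, at
expected cost arbitrarily close to $q(T)$. For each $j\in T$, she repeats a
lottery that nearly attains $q_j$ until $j$ appears. Since $p$ is buy-many and
$c\ge0$,
\[
  u_0\le v(\lambda)-p(\lambda).
\]
Next, $q_j\lambda_j\le p(\lambda)$ for each $j$, so
$2^{-K}\sum_jq_j\lambda_j\le p(\lambda)/2$. Drawing $T$ from $\lambda$ in the
definition of $u_K$ gives
\[
  u_K\ge v(\lambda)-\sum_jc_j\lambda_j-\frac{p(\lambda)}2 .
\]
Finally, the buyer can keep $A_k$ when the markups double, so
$u_{k-1}\ge u_k-2^{-k}q(A_k)$. Summing over $k$,
\[
  \sum_{k=1}^K2^{-k}q(A_k)\ \ge\ u_K-u_0\ \ge\
  \frac{p(\lambda)}2-\sum_jc_j\lambda_j .
\]
The right side has expectation $R/2-c\cdot x$ over $p$ and $v$. Hence the
markup $r=2^{-k}q$, with $k$ uniform in $[K]$, satisfies the lemma on average
over $p$ and $k$. This average is finite and $r$ does not depend on $v$, so
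some realization of $r$ satisfies it too.
\end{proof}

\section{Approximation via Sequential Item Pricing}\label{sec:approx}

We now apply Lemma~\ref{lem:markup} once to each buyer.

\begin{restated}[Restatement]
For independent unit-demand or additive buyers and every arrival order
$\sigma$,
\[
  \bench(\dists)\le 2(K+1)\,\srev_\sigma(\dists).
\]
\end{restated}

We work from the last buyer to the first. After the last buyer leaves, the
items are worth nothing to the seller. Each step back in time raises the worth
of an item by the expected markup that the current buyer pays on it.

\begin{proof}
Number the buyers in order of arrival, and fix ex-ante feasible pricings with
revenues $R_i$ and allocation vectors $x_i$. Set $c_n=\mathbf 0$. For
$i=n,\dots,1$, let $r_i$ be the markup that Lemma~\ref{lem:markup} provides for
buyer $i$ and costs $c_i$, and define
\begin{equation}\label{eq:rec}
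  \pi_i=c_i+r_i,\qquad A_i=A(v_i,\pi_i),\qquad
  c_{i-1,j}=c_{ij}+r_{ij}\Pr[j\in A_i].
\end{equation}
The costs are finite, because $\E[r_i(A_i)]$ is at most the revenue of an item
pricing. They satisfy $c_{ij}\le c_{0j}$, and
\[
  C:=c_0([m])=\sum_i\E[r_i(A_i)].
\]

\emph{The prices $\pi_1,\dots,\pi_n$ earn at least $C$.} Let $S_i$ be the set
left after buyer $i$, with $S_0=[m]$. Buyer $i$ pays the costs and markups of
$S_{i-1}\setminus S_i$. By \eqref{eq:subst}, this payment is at least
\[
  c_i(S_{i-1})-c_i(S_i)+r_i(A_i\cap S_{i-1}).
\]
The set $A_i$ depends only on $v_i$, so it is independent of $S_{i-1}$. By
\eqref{eq:rec}, her expected payment is therefore at least
\[
  \E[c_{i-1}(S_{i-1})]-\E[c_i(S_i)].
\]
These terms telescope to $c_0([m])=C$.

\emph{The buy-many pricings earn at most $2(K+1)C$.} By Lemma~\ref{lem:markup}
and ex-ante feasibility,
\[
  \frac12\sum_iR_i\ \le\ K\sum_i\E[r_i(A_i)]+\sum_i c_i\cdot x_i
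  \ \le\ KC+c_0\cdot\sum_ix_i\ \le\ (K+1)C.
\]
Since $K+1=\lceil\log_2 4m\rceil$, this proves the theorem.
\end{proof}

\section{Discussion}\label{sec:discussion}

The proof of Theorem~\ref{thm:main} is complete. We close with two variations
and a comment on its scope.

\medskip\noindent\textbf{Unknown Arrival Order.}
At the loss of a factor of two, the seller need not know $\sigma$. This follows
from the classical threshold argument for prophet inequalities \cite{SC}, which
was adapted to assortments in \cite{MSZ}.

\begin{corollary}
For independent unit-demand or additive buyers with finite
$\srev_\sigma(\dists)$, and any ex-ante feasible buy-many pricings, there is
one choice of deterministic buyer-specific item prices that earns at least
$\sum_iR_i/(4\lceil\log_24m\rceil)$ in every fixed arrival order.
\end{corollary}

\begin{proof}
Run \eqref{eq:rec} in any order, and put $t_j=c_{0j}/2$ and
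$y_{ij}=\Pr[j\in A_i]$. As $c_{i-1,j}=(1-y_{ij})c_{ij}+y_{ij}\pi_{ij}$,
convexity gives
$(c_{i-1,j}-t_j)^+\le(c_{ij}-t_j)^++y_{ij}(\pi_{ij}-t_j)^+$. Summing over $i$
yields $t_j\le\sum_iy_{ij}(\pi_{ij}-t_j)^+$.

Post the prices $\pi_i$, but withhold $j$ from buyer $i$ if $\pi_{ij}<t_j$. Fix
an arrival order, and let $z_j$ be the probability that $j$ is never sold. If
$\pi_{ij}\ge t_j$, then by \eqref{eq:subst} and independence, buyer $i$ buys
$j$ with probability at least $z_jy_{ij}$. So item $j$ earns at least
$(1-z_j)t_j+z_j\sum_iy_{ij}(\pi_{ij}-t_j)^+\ge t_j$, and the total revenue is
at least $C/2$.
\end{proof}

\noindent\textbf{Ties.}
Theorem~\ref{thm:main} holds however the buyers break ties.
Lemma~\ref{lem:markup} allows any utility-maximizing set as the demand $A$, and
the theorem needs only $r(B)\ge r(A\cap S)$ for the set $B$ bought from $S$.
For an additive buyer, take $A=\{j:v_j>\pi_j\}$. For a unit-demand buyer, take
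a maximizer of least markup with at most one item. Then either
$A\cap S=\emptyset$, or $A\subseteq S$ and $B$ is also a maximizer over $[m]$,
so that $r(B)\ge r(A)$.

\medskip\noindent\textbf{Other Valuations.}
Beyond monotonicity, we used only \eqref{eq:subst}, which is also the property
behind the gross substitutes result of \cite{CCDHKR}. It can fail for
subadditive buyers, so our proof does not address whether their $O(\log^2m)$
bound can be improved. We also bypass, rather than reprove, the two
intermediate theorems of \cite{CRTT} on the ex-ante item pricing revenue, the
first of which applies to arbitrary valuations.

\end{document}
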